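# The Exact Interpolation Threshold of Random Hyperplane Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model built on $N$ random neurons in $\mathbb R^d$ can fit arbitrary labels on at most $N$ points, and the corresponding neural tangent model on at most $Nd$ points. For sign and ReLU neurons, existing guarantees stop short of these counts. We show that for isotropic data and weights both counts are attained exactly, with probability tending to one, in every fixed dimension $d\ge4$ and also in growing dimension. The main step is an analogue of Komlós's theorem for the matrix that records which of $N$ random points lie in which of $N$ random halfspaces. For $d\ge3$, apart from an event of vanishing probability, this matrix is singular only if two rows or two columns are equal or complementary. In particular, the probability that $N$ random sign neurons interpolate all labels on $N$ random points tends to $0$ for $d=2$, to $e^{-\pi^2}$ for $d=3$, and to $1$ for $d\ge4$.

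## 1 Introduction

Random feature models [1] and neural tangent models [2] are the standard linear descriptions of two-layer networks. Their *interpolation threshold* is the number of samples on which they can fit arbitrary labels. It separates the underparametrized and overparametrized regimes, and locates the peak of the double descent curve [3, 4].

The number of parameters is an upper bound on this threshold, and Montanari and Zhong [5] ask whether it is the true value. For analytic activations this is a question about generic ranks [6]. For sign or ReLU activations genericity does not help, because rank deficiency has positive probability. The available results for these activations lose logarithmic factors in high dimension [5], give sufficient widths [7], or treat activation patterns as independent random bits [8]. They do not decide whether random neurons attain the parameter count.

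The difficulty is that activation patterns are far from independent. In fixed dimension, a point produces one of only $O(N^{d-1})$ patterns on $N$ neurons. A row of the activation matrix therefore carries $O(\log N)$ bits, whereas the classical invertibility theorems [9, 10] use $N$ independent bits per row.

We prove that the square activation matrix is nevertheless invertible with high probability when $d\ge4$, and that this range of dimensions is optimal. We then deduce the exact threshold of both models.

### Organization of the Paper

Section 2 gives the model and the results, and Section 3 compares them with earlier work. Sections 4 and 5 prove Theorems 1 and 2. Section 6 treats the tangent model.

## 2 Model and Main Results

We make two assumptions.

> **A1.** The samples $x_1,x_2,\dots$ and the weights $w_1,\dots,w_N$ are independent and uniform on the unit sphere of $\mathbb R^d$.
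>
> **A2.** The activation is $\sigma(t)=t^k(\mathbb 1\{t>0\}-\beta)$, for a fixed integer $k\ge0$ and a fixed $\beta\in\mathbb R$.

Up to a scalar, A2 covers the step and sign functions, ReLU, leaky ReLU, the absolute value and the integer powers of ReLU.

For $n$ samples, define the $n\times N$ *activation*, *gate* and *feature* matrices
$$A_{ij}=\mathbb 1\{\langle x_i,w_j\rangle>0\},\qquad G_{ij}=A_{ij}-\beta,\qquad F_{ij}=\sigma(\langle x_i,w_j\rangle).$$
The random feature model fits all labels if and only if $\operatorname{rank}F=n$.

**Remark 1.** Multiplying an $x_i$ or a $w_j$ by a positive number changes none of the ranks in this paper. Hence A1 covers Gaussian vectors, and we use Gaussians whenever convenient.

Two columns of $A$, or two rows, are *twins* if they agree in every entry or differ in every entry. Our main theorem says that twins are asymptotically the only source of singularity.

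> **Theorem 1.** Let A1 hold with $n=N$, and fix $\beta\in\mathbb R$. Then
> $$\lim_{N\to\infty}\ \sup_{d\ge3}\ \mathsf P\big(\det G=0\text{ and }A\text{ has no twins}\big)=0.$$

### Random Features

Let $\xi_N=\sup_{d\ge4}\mathsf P(\det G=0)$, where $n=N$.

> **Theorem 2.** Let A1 and A2 hold.
>
> (a) We have $\xi_N\to0$. For $d\ge4$, with probability at least $1-\xi_N$, $\operatorname{rank}F=\min\{n,N\}$ for every $n$.
>
> (b) For the sign activation and $n=N$,
> $$\lim_{N\to\infty}\mathsf P(F\text{ is invertible})=\begin{cases}0,&d=2,\\ e^{-\pi^2},&d=3,\\ 1,&d\ge4.\end{cases}$$

**Example 1.** Let $d=2$. The lines $\mathbb Rx_i$ and $w_j^\perp$ are $2N$ independent uniform points of a circle. Two neighboring points of the same kind give twins. So there are twins unless the two kinds alternate, which has probability $2/\binom{2N}{N}$.

### Tangent Features

For $k\ge1$, let $\Phi$ be the $n\times Nd$ matrix with rows
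$$\big(\sigma'(\langle x_i,w_1\rangle)x_i^{\mathsf T},\ \dots,\ \sigma'(\langle x_i,w_N\rangle)x_i^{\mathsf T}\big).$$
The empirical neural tangent kernel is $\Phi\Phi^{\mathsf T}$, up to normalization. Including derivatives in the output weights does not change its rank, since $\sigma(t)=t\sigma'(t)/k$.

Each sample places one constraint on the parameters, and the activation pattern alone decides whether these constraints are independent. Write $G_S$ for the rows of $G$ indexed by $S$.

**Lemma 1.** *Almost surely, $\operatorname{rank}\Phi=n$ if and only if*
$$|S|\le d\cdot\operatorname{rank}G_S\qquad\text{for every }S\subseteq[n].\tag{1}$$

Theorem 2 lets us verify (1) even when there is no parameter to spare.

> **Theorem 3.** Let A1 and A2 hold with $k\ge1$.
>
> (a) For $d\ge4$, with probability at least $1-28\xi_N-Nd\,2^{-N}$,
> $$\operatorname{rank}\Phi=\min\{n,Nd\}\qquad\text{for every }n.$$
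>
> (b) For $d\in\{2,3\}$, $k=1$ and $n=Nd$, the matrix $\Phi$ is singular with probability at least $\frac12e^{-6}-o(1)$.

## 3 Implications

### The Interpolation Threshold

Montanari and Zhong [5] prove that $\operatorname{rank}\Phi=n$ with high probability when $Nd/(\log Nd)^C\ge n$, with $d\to\infty$ and $n$ polynomial in $d$. Their ReLU experiments in dimension $20$ show a sharp transition at $Nd=n$, and they note the polylogarithmic gap. Theorem 3 closes this gap for the rank. Exactly $N=\lceil n/d\rceil$ neurons are necessary and, with high probability, sufficient whenever $N\to\infty$ and $4\le d=o(2^N/N)$.

Becchetti, Russo and Skorupinski [7] ask how many random neurons give the feature matrix full row rank, and obtain dimension-free sufficient widths for sign and ReLU-type activations. For isotropic data, Theorem 2 gives the optimal width $N=n$. It also shows that at this width the dimension matters.

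### Realizable Activation Patterns

Soudry and Carmon [11] obtain a full-rank Jacobian for $Nd\ge n$ by perturbing the gates with dropout-type noise. Karhadkar, Murray, Tseran and Montúfar [8] obtain it for most of the $2^{nN}$ binary patterns. When $n$ is much larger than $d$, almost none of those patterns is realized by a network. Theorem 3 concerns the pattern that an unperturbed random network actually has.

### Random Matrices

For fixed $N$ and $d\to\infty$, the entries of $A$ become independent fair bits. Since Theorem 2(a) is uniform in $d$, it contains the theorem of Komlós [9].

Several of our tools come from elsewhere. Separating sparse from dense kernel vectors, and then exposing one row, follows [9] and Rudelson and Vershynin [12]. Counting kernel vectors modulo a large prime is as in Huang [13]. Lemma 1 is a form of Lovász's rank formula for generic vectors [14], and its proof uses a block specialization as in [8]. Deciding the independence of generic sample constraints by a count over subsets, and checking that count on blocks, is also the technique of Pimentel-Alarcón, Boston and Nowak [15] for matrix completion.

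The main new ingredient is Lemma 4, a Littlewood–Offord inequality for random hyperplane arrangements that holds simultaneously for all coefficient vectors.

## 4 Proof of Theorem 1

In this section $n=N$ and $d\ge3$. The notation $o(1)$ refers to $N\to\infty$, uniformly in $d$, with the other parameters fixed. *With high probability* means with probability $1-o(1)$. Write $W=(w_1,\dots,w_N)$.

Since $G$ is a rank-one perturbation of $A$, we have $\det G=\det A-\beta m$ for some integer $m$. For irrational $\beta$, $\det G=0$ thus forces $\det A=0$, which is the case $\beta=0$. So assume that $\beta$ is rational, and let $p$ be a prime that does not divide its denominator. If $G$ is singular over $\mathbb R$, it is singular over $\mathbb F_p$. All linear algebra in this section is over $\mathbb F_p$.

For $c\in\mathbb F_p^N$ define
$$f_c(x)=\sum_jc_j\big(\mathbb 1\{\langle x,w_j\rangle>0\}-\beta\big)\in\mathbb F_p,$$
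so that $(Gc)_i=f_c(x_i)$. Let $G'$ consist of the first $N-1$ rows of $G$. We will show that, in the absence of twins, every nonzero $c\in\ker G'$ has nearly full support, and that $f_c(x_N)$ is then unlikely to vanish.

### Random Arcs

Let $\omega=(u,v)$ be a pair of independent standard Gaussian vectors in $\mathbb R^d$, and put
$$x(\theta)=u\cos\theta+v\sin\theta.$$
Each $x(\theta)$ is standard Gaussian. For a unit vector $w$, write $\langle w,x(\theta)\rangle=r\sin(\theta-\tau_w)$ with $r>0$. The neuron $w$ switches on at $\tau_w$ and off at $\tau_w+\pi$. It *crosses* the arc $[0,h]$, where $h<\pi$, if it switches there.

For unit vectors with $\langle w,w'\rangle=\rho\in(-1,1)$, let $D(w,w')=(1-\rho^2)^{-1/2}$. We abbreviate $D_{jj'}=D(w_j,w_{j'})$.

**Lemma 2.** *(a) For fixed $w$, uniform $w'$ and $t\ge1$, we have $\mathsf P(D>t)\le t^{-2}$ and $\mathsf E[D;\,D>t]\le2/t$.*

*(b) For fixed $w,w'$, the angle $\tau_w$ is uniform, and $(\tau_w,\tau_{w'})$ has density $(2\pi)^{-2}\kappa_\rho(\tau-\tau')$. The function $\kappa_\rho(\phi)$ is jointly continuous in $(\rho,\phi)$, and $0\le\kappa_\rho\le\pi D$.*

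*Proof.* (a) The variable $\rho^2$ is distributed as $g_1^2/(g_1^2+\dots+g_d^2)$ for independent standard Gaussians $g_i$, so it is stochastically decreasing in $d$. For $d=3$, $|\rho|$ is uniform on $[0,1]$, and $\mathsf P(D>t)=1-\sqrt{1-t^{-2}}\le t^{-2}$. Integration gives the second bound.

(b) Up to a common shift, $\tau_w$ and $\tau_{w'}$ are the arguments of two standard planar Gaussians with cross-covariance $\rho I$. Integrating out their lengths gives
$$\kappa_\rho(\phi)=(1-\rho^2)\int_0^\infty\!\!\int_0^\infty rr'e^{-(r^2+r'^2)/2+rr'\rho\cos\phi}\,dr\,dr'=(1-\rho^2)\int_0^{\pi/2}\frac{\cos a\,da}{(1-\rho\cos\phi\cos a)^2}.$$
The last integral is at most $\int_0^\pi(1-|\rho|\cos a)^{-2}da=\pi(1-\rho^2)^{-3/2}$. ∎

In particular, a neuron crosses an arc of length $\pi t$ with probability $t$, and two neurons both cross it with probability at most $\pi t^2D$.

Fix $W$ and a vector $c$ with support $T$. Let $J\subseteq T$, and let $L\ge1$ bound the average over $j\in J$ of $\sum_{j'\in T\setminus\{j\}}D_{jj'}$. Take $t=1/(2\pi L)$. With probability at least $|J|(t-\pi t^2L)=|J|t/2$, exactly one neuron of $T$ crosses the arc $[0,\pi t]$. In that case $f_c$ is nonzero at one of the two endpoints. Therefore
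$$\mathsf P_x\big(f_c(x)\ne0\big)\ \ge\ \frac{|J|}{8\pi L}.\tag{2}$$

### Sparse Kernel Vectors

For two neurons $j,j'$, let $\varsigma=\operatorname{sign}\langle w_j,w_{j'}\rangle$. Their *wedge* is the set of $x$ with $\operatorname{sign}\langle x,w_{j'}\rangle\ne\varsigma\operatorname{sign}\langle x,w_j\rangle$. Its measure is $\pi^{-1}\arcsin(1/D_{jj'})\le1/D_{jj'}$. If the wedge contains no sample, the two columns are twins.

**Lemma 3.** *There is an absolute constant $\varepsilon_0\in(0,\frac14]$ such that, with high probability, either $A$ has twin columns or every nonzero vector in $\ker G'$ has support larger than $\varepsilon_0N$.*

*Proof.* With high probability $W$ has the following properties.

1. For each $j$ and each power of two $t\in[1,N]$, at most $6(N/t^2+\log N)$ indices $j'\ne j$ have $D_{jj'}>t$.
2. The sum of all $D_{jj'}$ that exceed $N^{0.99}$ is at most $N^{1.02}$.
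3. No $j$ has $D_{jj'}>N^{0.8}$ for two different $j'\neq j$.

These follow from Lemma 2(a). The first uses Chernoff's bound and the second Markov's inequality. The third fails with probability at most $N^3N^{-3.2}$.

Call a pair *close* if $D_{jj'}>N^{0.9}$. Close pairs are disjoint by property 3. Call $c$ *paired* if its support is a union of close pairs, each satisfying $c_j+\varsigma c_{j'}=0$. We claim that for large $N$, every $c$ that is not paired and whose support $T$ has size $s\le\varepsilon_0N$ satisfies
$$N\,\mathsf P_x(f_c(x)\ne0)\ \ge\ 8s\log(eN/s).\tag{3}$$

*Case $s\ge N^{0.03}$.* Let $t_0$ be the least power of two with $t_0\ge\sqrt{N/s}$, and consider $\sum_{j'\in T\setminus\{j\}}D_{jj'}$. The terms up to $t_0$ contribute at most $2\sqrt{sN}$. By property 1 and a dyadic sum, the terms between $t_0$ and $N^{0.99}$ contribute at most $24(\sqrt{sN}+N^{0.99}\log N)$. By property 2, the remaining terms contribute at most $N^{0.99}$ on average over $j\in T$. Now (2) with $J=T$ gives
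$$N\,\mathsf P_x(f_c(x)\neq0)\ \ge\ \frac{s}{208\pi\,\big(\sqrt{s/N}+N^{-0.01}\log N\big)}.$$
This implies (3) when $\varepsilon_0$ is small and $N$ is large.

*Case $s<N^{0.03}$.* If some $j\in T$ has no close partner in $T$, apply (2) with $J=\{j\}$ and $L=N^{0.93}$.

Otherwise $T$ contains a close pair with $c_j+\varsigma c_{j'}\ne0$. By property 3, $D_{jj''}\le N^{0.8}$ for all $j''\notin\{j,j'\}$. Take an arc of length $\pi t$ with $t=1/(2\pi N^{0.83})$. With probability at least $t/2-2N^{-0.9}$, neuron $j$ crosses it, no neuron of $T\setminus\{j,j'\}$ does, and both endpoints avoid the wedge. Then $f_c$ changes by $\pm(c_j+\varsigma c_{j'})\neq0$ along the arc.

Either way the left side of (3) is at least a constant times $N^{0.07}$, and the claim follows.

Now take a nonzero $c\in\ker G'$ with smallest support $T$, and suppose $s=|T|\le\varepsilon_0N$. The columns in $T$ have rank $s-1$, so some set $I$ of $s-1$ rows determines $c$ up to a scalar. There are at most $(eN/s)^{2s}$ choices of $(T,I)$. Condition on $W$ and the samples in $I$. If the vector they determine has support $T$ and is not paired, then by (3) the other $N-s$ rows annihilate it with probability at most $(eN/s)^{-4s}$. Since $\sum_{1\le s\le N}(eN/s)^{-2s}=o(1)$, only paired vectors remain.

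For fixed $x$, a given pair is close and has $x$ in its wedge with probability at most $N^{-1.8}N^{-0.9}$. These events are independent for disjoint pairs. So with high probability no sample lies in the wedges of two close pairs, and $x_1,x_N$ lie in the wedge of no close pair.

Suppose $c\in\ker G'$ is nonzero and paired. Then $f_c$ is constant outside these wedges, with value $f_c(x_1)=0$. If there are no twin columns, the wedge of a pair $\{j,j'\}$ in the support of $c$ contains some $x_i$, necessarily with $i<N$. There $f_c(x_i)=\pm c_{j'}\ne0$, a contradiction. ∎

### Anti-Concentration

Given $C\ge1$ and an integer $M$, set
$$R=CM,\qquad h=\pi R/N.$$
Each neuron crosses $[0,h]$ with probability $R/N$. Let $\ell_T(\omega)$ be the number of neurons in $T$ that cross it. We generate a sample as $x=x(Bh/M)$, where $B$ is uniform on $[M]$ and independent of $\omega$.

**Lemma 4.** *For every $p$ and $C$ there is an $M$ such that, with high probability over $W$, every $c\in\mathbb F_p^N$ satisfies*
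$$\mathsf P_{\omega,B}\big(f_c(x)=0\ \text{ and }\ \ell_{\operatorname{supp}c}(\omega)\ge M\big)\le5/p.$$

There are $p^N$ vectors $c$, so each may fail only with superexponentially small probability. We obtain such a bound from a potential function (Lemma 5) and a smoothing estimate (Lemma 6).

A *state* is an array $z=(z_{a,b})$ of nonnegative integers, indexed by $a\in\mathbb F_p\setminus\{0\}$ and $b\in[M]$. It records $z_{a,b}$ jumps of size $a$ in bin $b$. Let $|z|$ be the total number of jumps, and let
$$Q_z(b)=\sum_{b'\le b}\sum_aa\,z_{a,b'}\in\mathbb F_p.$$
Call $z$ *bad* if $M\le|z|\le pR$ and $Q_z$ takes some value more than $2M/p$ times. Write $e_{a,b}$ for the state with a single jump.

**Lemma 5.** *If $M$ is a sufficiently large multiple of $2p^4$, there is a function $\Psi$ from states to $[0,1]$ such that $\Psi=1$ on bad states, $\Psi(0)\le1/p$, and*
$$\frac1M\sum_b\Psi(z+e_{a,b})\le\Psi(z)\qquad\text{for all }z,a.\tag{4}$$

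*Proof.* Consider a game in which a player repeatedly chooses a size $a$, knowing the past, and a jump of that size is added in a uniformly random bin. Let $\Psi(z)$ be the largest probability of ever being in a bad state when starting from $z$. The horizon is finite because $|z|$ increases, and backward induction gives (4). It remains to bound $\Psi(0)$.

We use the stack representation familiar from bandit problems [16]. For each $a$, draw in advance an infinite list of independent uniform bins, and use its next entry whenever the player chooses $a$. Given the lists, the state depends only on how often each size has been chosen. At most $(pR+1)^p$ such count vectors matter. So fix one, with total $\ell\in[M,pR]$. Its $\ell$ jumps lie in independent uniform bins.

Let $1\le m\le M/2$ and $q=m/M$. For a $p$-th root of unity $\zeta\ne1$,
$$|1-q+q\zeta|^2\le1-4q(1-q)\sin^2(\pi/p)\le e^{-8q/p^2}.$$
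Fourier inversion on $\mathbb F_p$, together with $\ell\ge M$, gives
$$\mathsf P\big(Q_z(b)=Q_z(b+m)\big)\le1/p+e^{-4m/p^2}.$$

Divide $[M]$ into blocks of $r=2p^4$ consecutive indices. Let $Y$ be the average, over blocks, of the fraction of ordered pairs $(b,b')$ in the block with $Q_z(b)=Q_z(b')$. Then
$$\mathsf EY\le\frac1p+\frac{1+p^2/2}{r}\le\frac1p+\frac1{2p^2}.$$
If the values $y\in\mathbb F_p$ have frequencies $\lambda_y$ in a block, the fraction for that block is $1/p+\sum_y(\lambda_y-1/p)^2$. By convexity, a bad state has $Y>1/p+1/p^2$.

Moving one jump shifts $Q_z$ by a constant on each block, with at most two exceptions. It therefore changes $Y$ by at most $2r/M$. The bounded differences inequality [17] shows that the state is bad with probability at most $\exp(-M/(8p^5r^2C))$. Hence
$$\Psi(0)\le(pCM+1)^p\exp\big(-M/(8p^5r^2C)\big),$$
which tends to zero as $M\to\infty$. ∎

The next lemma says that no fixed function of the arc can predict where, within a short interval, a new random neuron will switch.

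**Lemma 6.** *There is a positive function $\gamma$, independent of $d\ge3$, with $\gamma(h)\to0$ as $h\to0$ and the following property. Let $\psi:\mathbb R/2\pi\mathbb Z\to[-1,1]$ have integral zero and be supported in an interval of length $h$. Then for every measurable $H$ with $|H|\le1$,*
$$\mathsf E_w\big|\mathsf E_\omega[H(\omega)\psi(\tau_w)]\big|\le h\,\gamma(h).$$

*Proof.* Let $s(w)$ be the sign of the inner expectation. The left side equals $\mathsf E_\omega\big[H\,\mathsf E_w[s(w)\psi(\tau_w)]\big]$. By Cauchy–Schwarz, its square is at most
$$\mathsf E_{w,w'}\big|\mathsf E_\omega[\psi(\tau_w)\psi(\tau_{w'})]\big|\ \le\ h^2\,\mathsf E_{w,w'}\sup_{|\phi|\le h}|\kappa_\rho(\phi)-\kappa_\rho(0)|.$$
Here we could subtract $\kappa_\rho(0)$ from the density because $\psi$ has integral zero.

By Lemma 2, the event $D>t$ contributes at most $2\pi/t$ to the last expectation. On $D\le t$ the supremum tends to zero uniformly as $h\to0$, by compactness. Neither bound depends on $d$. ∎

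*Proof (Lemma 4).* Take $M$ and $\Psi$ from Lemma 5, and fix $c$. Divide $[0,h]$ into $M$ equal bins. A neuron $j\in\operatorname{supp}c$ contributes a jump $c_j$ to a bin in which it switches on, and a jump $-c_j$ to a bin in which it switches off. Let $z_j(\omega)$ be the state produced by the first $j$ neurons. Then
$$f_c(x(bh/M))=f_c(x(0))+Q_{z_N}(b),\qquad|z_N|=\ell_{\operatorname{supp}c}.$$
For every $W$, Markov's inequality gives $\mathsf P_\omega(|z_N|>pR)\le1/p$. The probability in the lemma is therefore at most $3/p+\mathsf P_\omega(z_N\text{ is bad})$. It suffices to show that $\mathsf E_\omega\Psi(z_N)\le2/p$.

For a direction $s\in\{+,-\}$, meaning on or off, let $\chi_{s,b}(\tau_w)$ indicate that $w$ switches in direction $s$ in bin $b$. Put
$$\psi_{s,b}=\chi_{s,b}-\frac1M\sum_{b'}\chi_{s,b'}.$$
If $c_j\ne0$, then by (4),
$$\Psi(z_j)-\Psi(z_{j-1})\le\sum_{s,b}\Psi(z_{j-1}+e_{sc_j,b})\,\psi_{s,b}(\tau_{w_j}).$$
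Let $\Delta_j$ be the expectation of the right side over $\omega$, and let $\Delta_j=0$ if $c_j=0$. The right side lies in $[-1,1]$ and vanishes unless $w_j$ crosses the arc. Hence $U_j=N|\Delta_j|/R$ lies in $[0,1]$.

The function $z_{j-1}$ depends only on $w_1,\dots,w_{j-1}$. Lemma 6, applied to each of the $2M$ terms, gives
$$\mathsf E[U_j\mid w_1,\dots,w_{j-1}]\le m_N:=2\pi M\gamma(h)=o(1).$$
By convexity, $\mathsf E[m_N^{-U_j}\mid w_1,\dots,w_{j-1}]\le2$. Consequently
$$\mathsf P\Big(\sum_j|\Delta_j|\ge\frac1p\Big)\le2^N\,m_N^{N/(pR)}.$$
This is still $o(1)$ after multiplication by $p^N$. So with high probability, for every $c$,
$$\mathsf E_\omega\Psi(z_N)\le\Psi(0)+\sum_j\Delta_j\le2/p.\qquad∎$$

### Expansion

Lemma 4 only concerns samples whose arcs are crossed by many neurons in the support of $c$. We now show that these samples outnumber the support. Let $\omega_1,\dots,\omega_{N-1}$ be independent copies of $\omega$.

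**Lemma 7.** *For every $\varepsilon\in(0,\frac14]$ there are $\delta\in(0,1)$ and $C\ge1$ such that, for every fixed $M$, the following hold with probability at least $1-\varepsilon-o(1)$.*

*(a) If $\varepsilon N\le|T|\le(1-\varepsilon)N$, then $\ell_T(\omega_i)\ge M$ for at least $|T|+\delta N$ indices $i$.*

*(b) If $|T|>(1-\varepsilon)N$, then $\mathsf P_\omega(\ell_T\ge M)\ge1-\varepsilon$.*

*Proof.* Choose $\delta$ so small that
$$\frac{(\nu-\delta)^2}{\nu(1-\varepsilon/3)+2\delta}\ge\nu+5\delta\qquad\text{for all }\nu\in[\varepsilon,1-\varepsilon].\tag{5}$$
Choose $\vartheta\in(0,\varepsilon]$ with $\vartheta\log(e/\vartheta)\le\delta^2$, and take $C=48/(\vartheta\delta^3)$.

Let $\mu$ be the uniform measure on the sphere. Define the slabs $S_j=\{y:|\langle w_j,y\rangle|\le\eta\}$, where $\eta=\delta R/(2N\sqrt d)$, and let $q=\mu(S_j)$. The density of one coordinate of $y$ at zero lies between $\sqrt{(d-2)/(2\pi)}$ and $\sqrt{(d-1)/(2\pi)}$. Also, $S_j\cap S_{j'}$ contains every $y$ whose projection onto $\operatorname{span}(w_j,w_{j'})$ has length at most $\eta$. That set has measure $1-(1-\eta^2)^{(d-2)/2}$. Since $d\eta^2=o(1)$, for large $N$ we obtain
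$$Nq\ge\delta R/6,\qquad\mu(S_j\cap S_{j'})\ge q^2/3.$$

Put $\varphi_T=(Nq)^{-1}\sum_{j\in T}\mathbb 1_{S_j}$. In $L^2(\mu)$ we have $\mathsf E_W\|\varphi_{[N]}-1\|^2\le1/(Nq)$. Thus $\|\varphi_{[N]}-1\|\le\delta$, except with probability at most $6/(\delta^3R)\le\varepsilon$. Fix such a $W$. For $\nu=|T|/N\in[\varepsilon,1-\varepsilon]$,
$$\int\varphi_T^2=\int\varphi_T\varphi_{[N]}-\int\varphi_T\varphi_{T^c}\le\nu+2\delta-\frac{\nu(1-\nu)}3.$$
Since $\int_{\{\varphi_T\ge\delta\}}\varphi_T\ge\nu-\delta$, Cauchy–Schwarz and (5) give
$$\mu(\varphi_T\ge\delta)\ge\nu+5\delta.$$

Next we thin $T$, so that a union bound becomes affordable. Let $T_0$ be a uniform subset of $T$ of size $\lfloor\vartheta N\rfloor$. If $\varphi_T(y)\ge\delta$, the number of slabs of $T_0$ containing $y$ is hypergeometric, with mean at least $\vartheta\delta^2R/12=4M/\delta$. Its variance is at most its mean. So it is at least $2M$ with probability at least $1-\delta$.

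We now pass from slabs to arcs. The vectors $u'=x(h/2)$ and $v'=x((h+\pi)/2)$ are independent standard Gaussians, and $w_j$ crosses the arc if $|\langle w_j,u'\rangle|<\tan(h/2)|\langle w_j,v'\rangle|$. Condition on $y=u'/\|u'\|$. A neuron with $y\in S_j$ fails to cross only if $|\langle w_j,v'\rangle|\le2\eta\|u'\|/h$. This has probability at most $2\eta\sqrt d/h\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least half of these neurons in $T_0$ cross.

Averaging over $T_0$, we find a subset $T_0\subseteq T$ of size $\lfloor\vartheta N\rfloor$ with
$$\mathsf P_\omega(\ell_{T_0}\ge M)\ge\nu+3\delta.$$
Applied to a subset of size $\lfloor(1-\varepsilon)N\rfloor$, this proves (b).

There are at most $e^{\delta^2N}$ sets of size $\lfloor\vartheta N\rfloor$. For each of them, Hoeffding's inequality shows that the frequency of $\ell_{T_0}(\omega_i)\ge M$ falls more than $\delta$ below its mean with probability at most $e^{-2\delta^2(N-1)}$. A union bound proves (a). ∎

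### Exposing the Last Row

*Proof (Theorem 1).* Fix $\varepsilon\le\varepsilon_0$, and take $\delta$ and $C$ from Lemma 7. They do not depend on $p$, so we may choose $p\ge5/\varepsilon$ with $p^\delta>100$. Then take $M$ from Lemma 4. Generate $x_1,\dots,x_{N-1}$ from independent pairs $(\omega_i,B_i)$.

Fix $W$ satisfying Lemma 4, and a vector $c$ with support $T$. The events
$$\{f_c(x_i)=0\ \text{ and }\ \ell_T(\omega_i)\ge M\},\qquad i<N,$$
are independent, each with probability at most $5/p$. The probability that at least $|T|+\delta N$ of them occur is at most $2^N(5/p)^{|T|+\delta N}$. Summing over all $T$, and over the at most $p^{|T|}$ vectors with support $T$, gives at most $(100p^{-\delta})^N=o(1)$.

Together with Lemma 7(a), this excludes vectors in $\ker G'$ whose support has size between $\varepsilon N$ and $(1-\varepsilon)N$. Lemma 3 excludes smaller supports when there are no twins. For larger supports, Lemmas 4 and 7(b) give $\mathsf P_x(f_c(x)=0)\le5/p+\varepsilon\le2\varepsilon$.

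Let $\mathcal D$ be the event that every nonzero $c\in\ker G'$ has support larger than $(1-\varepsilon)N$ and satisfies $\mathsf P_x(f_c(x)=0)\le2\varepsilon$. Let $\mathcal N$ be the event that $A$ has no twins. We have shown that
$$\mathsf P(\mathcal N\setminus\mathcal D)\le\varepsilon+o(1).\tag{6}$$

The event $\mathcal D$ does not involve $x_N$, and we can choose a nonzero $c\in\ker G'$ without looking at $x_N$. If the last row of $G$ lies in the span of the others, then $f_c(x_N)=0$. Therefore
$$\mathsf P(\mathcal N\text{ and row }N\text{ lies in the span of the others})\le3\varepsilon+o(1).\tag{7}$$
By symmetry the same bound holds for each row.

Finally, $A^{\mathsf T}$ has the same law as $A$, so (6) also applies to the transpose. Outside an event of probability $\varepsilon+o(1)$, a singular $G$ without twins therefore has a left kernel vector with support at least $N/2$. Then at least $N/2$ rows lie in the span of the other rows. Markov's inequality and (7) give
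$$\mathsf P(\mathcal N\text{ and }\det G=0)\le7\varepsilon+o(1).$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 5 Proof of Theorem 2

By Theorem 1, the task is to count twins. Let $\alpha\in[0,\frac12]$ be the measure of the wedge of two neurons. Given $\alpha$, their columns are twins with probability $(1-\alpha)^N+\alpha^N$. Pairs of samples have wedges too, and the same formula applies to rows.

*Proof (Theorem 2(a)).* As in Lemma 2, $\alpha$ is stochastically increasing in $d$. For $d=4$ its density is $4\sin^2(\pi\alpha)\le4\pi^2\alpha^2$. So for every $d\ge4$, a given pair is a pair of twins with probability at most $8\pi^2N^{-3}+2^{-N}$. Twins thus occur with probability $O(1/N)$, and Theorem 1 gives $\xi_N\to0$.

Now let $A^\circ$ be a fixed binary $N\times N$ matrix with $\det(A^\circ_{ij}-\beta)\ne0$. The polynomial
$$\det\big((A^\circ_{ij}-\beta)\langle x_i,w_j\rangle^k\big)$$
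is nonzero when all the vectors equal a common unit vector. It is therefore almost surely nonzero at Gaussian vectors. There are finitely many $A^\circ$, so almost surely $\det G\ne0$ implies $\det F\ne0$. If $F$ is invertible at $n=N$, its rank is $\min\{n,N\}$ for every $n$. ∎

*Proof (Theorem 2(b)).* For the sign activation, twins make $F$ singular. Example 1 settles $d=2$, and part (a) settles $d\ge4$. For $d=3$ it suffices, by Theorem 1, to show that the probability of having no twins tends to $e^{-\pi^2}$.

Here $\alpha$ has density $\pi\sin(\pi\alpha)$. Fix $K$, and let $Z$ count the pairs of neurons and the pairs of samples that have $\alpha\le K/N$ and an empty wedge. Then
$$\mathsf EZ\to\lambda_K:=\pi^2\int_0^Kte^{-t}\,dt.$$
The expected number of other twins is at most $\pi^2\int_K^\infty te^{-t}dt+o(1)$.

The $r$-th factorial moment of $Z$ is a sum over $r$-tuples of distinct pairs. View each tuple as a graph. A component with $v$ vertices can be chosen in $O(N^v)$ ways, and all its pairs have $\alpha\le K/N$ with probability $O(N^{-2(v-1)})$. Tuples with a component of size $v\ge3$ therefore contribute $o(1)$.

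For disjoint pairs, condition on their wedge measures $\alpha_1,\dots,\alpha_r\le K/N$. The pairs remain independent and rotation invariant. Hence two wedges overlap in expected measure $O(N^{-2})$, and the probability that one of the $2r$ chosen vectors lies in the wedge of another pair is $O(1/N)$. The remaining vectors are independent, so all $r$ wedges are empty with probability $\prod_ie^{-N\alpha_i}+o(1)$, uniformly in the $\alpha_i$.

The factorial moment thus tends to $\lambda_K^r$, and $Z$ converges to a Poisson variable with mean $\lambda_K$. Letting $K\to\infty$ gives $\lambda_K\to\pi^2$. ∎

## 6 Additional Proofs

We use two classical facts.

- **Edmonds [18].** A finite family of vectors can be partitioned into $d$ linearly independent subfamilies if and only if each subfamily $S$ satisfies $|S|\le d\operatorname{rank}S$.
- **Vatutin and Mikhailov [19].** Every hypergeometric random variable is distributed as a sum of independent Bernoulli variables.

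*Proof (Lemma 1).* For sufficiency, fix a binary pattern satisfying (1), and hold the gates $G_{ij}$ fixed. The entries $k\langle x_i,w_j\rangle^{k-1}G_{ij}x_i$ of $\Phi$ are then polynomials in the samples and weights.

Partition the rows of $G$ into $d$ independent classes. Set every $w_j=(1,\dots,1)$, and let $x_i$ be the $t$-th coordinate vector when $i$ is in class $t$. After reordering, $\Phi$ is block diagonal with independent rows in each block. So some $n\times n$ minor is a nonzero polynomial, and it is almost surely nonzero at Gaussian vectors. Since there are finitely many patterns, this holds for the realized one. This argument covers every $k\ge1$.

For necessity with $k=1$, the rows of $\Phi$ indexed by $S$ lie in $\operatorname{rowspan}(G_S)\otimes\mathbb R^d$, which has dimension $d\operatorname{rank}G_S$. ∎

**Remark 2.** The "only if" part of Lemma 1 is asserted for $k=1$ only. For $k\ge2$ the lemma is to be read as a sufficient condition, which is all that Theorem 3(a) uses.

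Splitting $Nd$ samples into $d$ square blocks would verify (1) with failure probability $d\xi_N$. A subsampling argument removes the factor $d$.

*Proof (Theorem 3).* (a) It suffices to treat $n=Nd$. A zero row of $G$ occurs with probability at most $Nd\,2^{-N}$. Let $\mathcal V$ be the event that $G$ has no zero row and (1) fails.

On $\mathcal V$, some set of more than $dr$ rows has rank $r$, where $1\le r\le N-1$. Let $S$ consist of exactly $dr$ of these rows. Independently of the data, choose a uniform $N$-element set $I\subseteq[Nd]$, and put $Y=|I\cap S|-r$. If $Y>0$, then $G_I$ is singular.

Given the data, $Y$ is a centered hypergeometric variable with variance
$$v=\frac{r(N-r)}{N}\cdot\frac{Nd-N}{Nd-1}\ge\frac14.$$
Its Bernoulli representation gives $\mathsf EY^4\le3v^2+v\le7v^2$. By Hölder's inequality, $\mathsf E|Y|\ge v^{3/2}/(\mathsf EY^4)^{1/2}$. By Cauchy–Schwarz, $\frac12\mathsf E|Y|=\mathsf EY_+\le(v\,\mathsf P(Y>0))^{1/2}$. Hence $\mathsf P(Y>0)\ge1/28$.

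The matrix $G_I$ has the law of the square gate matrix, so $\mathsf P(\mathcal V)/28\le\xi_N$. Lemma 1 completes the proof.

(b) Choose $\theta$ so that two weights make an angle at most $\theta$ with probability $1/\binom N2$. For $d\in\{2,3\}$ we have $\theta\le2\pi/N$. These $\binom N2$ events are pairwise independent, so by the second moment method at least one occurs with probability at least $\frac12$.

The two corresponding columns of $A$ then agree on all $Nd\le3N$ samples with probability at least $(1-2/N)^{3N}$. For $k=1$, this makes two blocks of columns of $\Phi$ equal. ∎

## 7 Conclusions

For isotropic data in dimension at least four, random sign and ReLU-type neurons interpolate exactly as many samples as the linear model has parameters. Dimension three is critical for sign features and ReLU tangent features: pairs of neurons that no sample separates survive there with positive probability.

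Our results concern rank, for neurons without biases. They give no bound on the smallest singular value and no explicit rate for $\xi_N$. The count of twins suggests that the singularity probability of the sign matrix has order $N^{3-d}$ in fixed dimension $d\ge4$, and we leave this open.
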